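\documentclass[onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\zero}{\bm{0}}
\newcommand{\one}{\bm{1}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\logit}{logit}
\allowdisplaybreaks

\begin{document}

\title{Trust by chance: A sharp threshold for coordination with
multi-agent learning on arbitrary networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent{\sc Abstract} Agents who repeatedly play a stochastic
coordination game, and learn by an exponential moving average, end up all
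trusting or all doubting. We determine how large a change in payoffs is
needed to take this decision away from chance. Suppose that the payoff
distribution is regular and that both conventions are locally stable. We
prove that, on every network and from all initial beliefs, the probability
of long-run trust is close to zero or one outside a payoff window of width
$O(\sqrt{\alpha/d})$. Here $\alpha$ is the learning rate and $d$ is the
minimum degree, or its analogue for unequal meeting rates. This order is
exact for the fully mixed population. It cannot be improved by adding
agents: we construct arbitrarily large populations, with symmetric meeting
rates of bounded ratio, whose fate is decided by $d+1$ founders. We also
prove the phase transition conjectured by Meylahn, den Boer and Mandjes, on
every network and with explicit bounds.

\medskip\noindent
{\sc AMS Subject Classification (MSC2020).} Primary: 91A22, 91A26;
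Secondary: 60K35, 91D30.
\end{abstract}

\maketitle

\noindent\textbf{Two societies with the same incentives, contacts and
initial expectations may settle on opposite conventions because their
members happened to have different experiences. We ask how finely balanced
the incentives must be for this to be likely. The answer involves two
numbers: how many encounters a person remembers, and over how many
acquaintances these encounters are spread. When their product is large, a
small change in the reward for trust overrules luck, whatever the shape of
the network. The number of inhabitants gives no such guarantee. A long
chain of identical villages can inherit its convention from the accidents
of a single village.}

\section{Introduction}

When one society trusts and another does not, should we look for a
difference between them? Meylahn, den Boer and Mandjes~\cite{MBM} study
this question in a model where random pairs of agents play a coordination
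game with random payoffs. Each agent best responds to an exponentially
weighted average of the actions she has seen. They prove that a fully mixed
population is absorbed in always-trust or always-doubt. Which of the two
occurs is studied by simulation, for one family of payoff distributions and
up to ten agents. The simulations lead them to conjecture a phase
transition as the learning rate $\alpha$ tends to zero, and to suggest that
chance matters little in large populations. They also ask whether chance
regains its role in a population made of loosely connected groups.

We answer these questions by measuring chance in units of payoff. Multiply
the gain from trusting a trustworthy partner by $e^\theta$. The
\emph{window of chance} is the set of $\theta$ for which both outcomes have
substantial probability. Our main result, Theorem~\ref{thm:main}, is that
for games in which both conventions are locally stable this window has
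width $O(\sqrt{\alpha/d})$ on every network of minimum degree $d$. The
constant does not depend on the size or geometry of the network, or on the
initial beliefs. The game may have any number of mixed equilibria, and
absorption may take arbitrarily long.

Theorems~\ref{thm:lower} and~\ref{thm:founders} show that this is the
correct order. For $N$ fully mixed agents the widest window has order
exactly $\sqrt{\alpha/N}$. On the other hand, there are arbitrarily long
chains of identical villages whose window keeps the order
$\sqrt{\alpha/d}$. Thus the suggestion of~\cite{MBM} is right for a fully
mixed population, but what suppresses chance there is the number of
acquaintances. Theorem~\ref{thm:power} proves their conjecture.

Equilibrium selection is classically studied in the limit of vanishing
noise~\cite{KMR,Young}. For learning at a constant rate,
Williams~\cite{Williams} characterizes the long-run behavior of discounted
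stochastic fictitious play in a fixed game as the rate tends to zero.
Bounds that hold on all networks are known for the time an advantageous
innovation needs to spread~\cite{KY}, and P\k{e}ski~\cite{Peski} describes
the static equilibria of random utility coordination games on networks of
large degree. Closest to our question is the work of Tanaka~\cite{Tanaka},
who asks when the consensus of exponentially smoothing agents is a lottery.
For a fully mixed population with a nearly linear response he locates the
crossover by a diffusion approximation. Mossel~\cite{Mossel} analyzes
monotone consensus dynamics without memory on the complete graph, where the
process reduces to a birth--death chain. No such reduction is available
here.

Our proof follows the principle, due to Russo~\cite{Russo}, that a monotone
event has a sharp threshold when no single variable has much influence on
it. Influences are usually controlled through symmetry~\cite{KKL,FK}, and
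this is how Mossel, Neeman and Tamuz~\cite{MNT} treat majority dynamics on
transitive graphs. We have no symmetry, and the order of the meetings is a
source of randomness in which the outcome is not monotone. Two estimates
take care of this. Lemma~\ref{lem:influence} shows that no single
observation changes the probability of long-run trust by more than
$O(\sqrt{\alpha/d})$. Lemma~\ref{lem:variance} shows that the payoff draws
account for a fixed fraction of the variance of the outcome.

In \S\ref{sec:model} we define the model, and in \S\ref{sec:analysis} we
prove the main theorem. In \S\ref{sec:optimal} we show that it is optimal.
In \S\ref{sec:illustration} we treat the family simulated in~\cite{MBM},
and we close in \S\ref{sec:conclusion} with a discussion.

\section{Model}\label{sec:model}

A \emph{network} consists of $N\ge2$ agents and meeting rates
$w_{ij}=w_{ji}\ge0$, $w_{ii}=0$, whose positive entries form a connected
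graph. In each round $t=0,1,\dots$ a pair $\{i,j\}$ is drawn independently,
with probability proportional to $w_{ij}$. Put
\[
w_i=\sum_jw_{ij},\qquad \mu_{ij}=w_{ij}/w_i,\qquad d=1/\max_{i,j}\mu_{ij}.
\]
We call $d$ the \emph{effective degree}. If all positive rates are equal,
it is the minimum degree. The fully mixed population of~\cite{MBM} has
$d=N-1$.

Each of the two agents draws her own payoffs $(U,V,W,Y)$ afresh, with $U>W$
and $Y>V$. Trusting pays $U$ against trust and $V$ against doubt, while
doubting pays $W$ and $Y$ respectively. Agent $i$ believes that her partner
trusts with probability $x_i(t)$ and responds myopically. She therefore
trusts with probability $F(x_i(t))$, where $F$ is the cdf of
$(Y-V)/(U-W+Y-V)$. Write $A_i=1$ for trust, $A_i=0$ for doubt, and
$\bar\alpha=1-\alpha$, where $\alpha\in(0,1)$. The two agents update to
\[
x_i(t+1)=\bar\alpha x_i(t)+\alpha A_j,\qquad
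x_j(t+1)=\bar\alpha x_j(t)+\alpha A_i,
\]
and all other beliefs are unchanged.

Multiplying the gain $U-W$ by $e^\theta$ replaces $F$ by
\[
F_\theta(s)=F\Big(\frac{e^\theta s}{1-s+e^\theta s}\Big).
\]
We let $\theta$ range over a compact interval $\Theta$ of positive length.
Let $\cT=\{x(t)\to\one\}$ be the event of long-run trust, and let
$p_T(x;\theta)$ be its probability when $x(0)=x$. The width of the window
of chance is
\[
\cW(x)=\text{length of }
\{\theta\in\Theta:\ 1/4\le p_T(x;\theta)\le3/4\}.
\]

\begin{assumption}[Regular payoffs]\label{as:regular}
The function $F$ is continuously differentiable on $[0,1]$, with $F(0)=0$,
$F(1)=1$ and $0<F<1$ on $(0,1)$. For some $\kappa\ge1$,
\begin{equation}\label{eq:kappa}
\kappa^{-1}\le\frac{s(1-s)F'(s)}{F(s)(1-F(s))}\le\kappa,\qquad 0<s<1.
\end{equation}
\end{assumption}

Condition~\eqref{eq:kappa} holds if the density is positive on $(0,1)$ and
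behaves like a power at each endpoint. The ratio in~\eqref{eq:kappa} is the
derivative of $\logit F(s)$ with respect to $\logit s=\log(s/(1-s))$. Hence
every $F_\theta$ satisfies~\eqref{eq:kappa} with the same $\kappa$.

An agent who has belief $s$, and from now on sees only doubt, will trust
$\phi(s)$ more times on average, where
\[
\phi(s)=\sum_{n\ge0}F_\theta(\bar\alpha^ns).
\qquad\text{Its mirror image is}\qquad
\phi^*(s)=\sum_{n\ge0}\big[1-F_\theta(1-\bar\alpha^ns)\big].
\]

\begin{assumption}[Both conventions are locally stable]\label{as:stable}
For some $\gamma>0$ and all $\theta\in\Theta$ we have
$\phi(\alpha)\le1-\gamma$ and $\phi^*(\alpha)\le1-\gamma$.
\end{assumption}

In words, an agent who observes one deviation from a convention responds,
on average, with fewer than one deviation of her own. As $\alpha\to0$ the
two quantities tend to $e^\theta F'(0)$ and $e^{-\theta}F'(1)$. Both limits
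vanish if the four payoffs are independent, bounded and have bounded
densities. Indeed, $\PP(Y-V\le s)$ and $\PP(U-W\le s)$ are then $O(s^2)$.
Large learning rates are allowed too. For $F(s)=3s^2-2s^3$ and $\theta=0$,
\[
1-\phi(\alpha)=1-\phi^*(\alpha)
=\frac{6\bar\alpha^3}{(2-\alpha)(3-3\alpha+\alpha^2)}>0
\qquad\text{for all }\alpha\in(0,1).
\]

Both assumptions are in force in \S\ref{sec:analysis} and
\S\ref{sec:optimal}. The letters $c$ and $C$ denote positive constants that
may change from line to line and \emph{depend only on $F$, $\Theta$ and
$\gamma$}.

\section{Asymptotic analysis}\label{sec:analysis}

We first state the main theorem. Four lemmas follow, and the proof of the
theorem closes the section.

\begin{theorem}[The window of chance is narrow on every network]
\label{thm:main}
For every network, all initial beliefs
$x\in[0,1]^N\setminus\{\zero,\one\}$, and all $\theta<\theta'$ in $\Theta$,
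\[
\logit p_T(x;\theta')-\logit p_T(x;\theta)
\ \ge\ c\,(\theta'-\theta)\sqrt{d/\alpha}.
\]
Consequently, for $0<\varepsilon<1/2$, the values $\theta\in\Theta$ with
$\varepsilon\le p_T(x;\theta)\le1-\varepsilon$ lie in an interval of length
at most $C\log(1/\varepsilon)\sqrt{\alpha/d}$. In particular,
$\cW(x)\le C\sqrt{\alpha/d}$.
\end{theorem}

When $\theta$ is fixed we write $F$ for $F_\theta$ and $u(x)$ for
$p_T(x;\theta)$. Let $L\ge1$ be a common bound for the derivatives
$F_\theta'$, $\theta\in\Theta$, and let $\omega$ be a common modulus of
continuity for them. Then $\phi(s),\phi^*(s)\le Ls/\alpha$. Moreover
$\gamma\le1-F(\alpha)\le L\bar\alpha$, so $1/\bar\alpha\le L/\gamma$. We
write $e_k$ for the $k$-th unit vector, and
\[
v(s)=F(s)(1-F(s)),\quad q(s)=s(1-s),\quad |x|=\sum_i|x_i|,\quad
m(x)=\min\{|x|,|\one-x|\}.
\]
Constants called $K$ may depend on the network and on $\alpha$, but not on
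$x$ or $\theta$. Exchanging the roles of trust and doubt preserves our
assumptions. We refer to this as \emph{symmetry}.

\subsection{Absorption is guaranteed}

Absorption is proved in~\cite{MBM} for the fully mixed population, and its
extension to networks is noted there. We adapt that argument to obtain the
bounds we need.

\begin{lemma}[Absorption and monotonicity]\label{lem:absorb}
Almost surely $x(t)$ converges to $\zero$ or to $\one$, and
$\E_x\sum_tm(x(t))\le Km(x)$. The function $u$ is nondecreasing in $x$ and
in $F$. It lies in $(0,1)$ for $x\notin\{\zero,\one\}$, and
\begin{equation}\label{eq:corner}
u(x)\le L|x|/\alpha,\qquad 1-u(x)\le L|\one-x|/\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Let an agent trust when a fresh uniform variable is below $F$ of her
belief. Using the same pairs and uniform variables in two populations gives
monotonicity. Until someone trusts, agent $i$ has belief $\bar\alpha^nx_i$
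after $n$ meetings. So the probability that anyone ever trusts is at most
$\sum_i\phi(x_i)\le L|x|/\alpha$. With symmetry this
gives~\eqref{eq:corner}.

Suppose that $x_i\le s$, where $\bar\alpha\le s<1$. Let $i$ meet a neighbor
$j$ twice in a row. With probability at least
$(1-F(s))(1-F(\bar\alpha s+\alpha))(1-F(\bar\alpha))$, agent $i$ doubts
both times and $j$ doubts the second time. Both beliefs are then at most
$\bar\alpha$. Repeating this along a spanning tree makes all beliefs at
most $\bar\alpha$ in $2(N-1)$ rounds. From there nobody ever trusts, with
probability at least $\prod_{n\ge1}(1-F(\bar\alpha^n))^N>0$. Thus $u(x)<1$
for $x\ne\one$, and symmetrically $u(x)>0$ for $x\ne\zero$.

Either $x_1\le1/2$ or $x_1\ge1/2$. Hence from every state, with probability
at least $1/K$, only one action is played after the first $2(N-1)$ rounds.
Divide time into cycles. A cycle consists of $2(N-1)$ rounds, followed by
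as many rounds as it takes for both actions to be played again. The
expected number of cycles is at most $K$. While only doubt is played,
$|x(t)|$ shrinks in expectation by a fixed factor per round, and likewise
$|\one-x(t)|$ while only trust is played. So each cycle contributes at most
$K$ to $\E\sum_tm(x(t))$, and this expectation is bounded uniformly in $x$.

In particular $m(x(t))\to0$. One round changes $|x|$ by at most
$2\alpha<N$, so $x(t)$ converges to a corner. Finally, splitting the sum at
the first trusting action bounds its expectation by $K|x|+KL|x|/\alpha$.
Symmetry completes the proof.
\end{proof}

This proof applies to any Lipschitz cdf with $F(0)=0$, $F(1)=1$ and $0<F<1$
on $(0,1)$. Monotonicity holds for arbitrary cdfs. Note also that $u(x(t))$
is a martingale that converges to $\ind_\cT$.

\subsection{Beliefs matter only through actions}

Let $T_kx$ and $D_kx$ be the states obtained from $x$ when agent $k$ alone
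observes trust and doubt, respectively. Define
\[
I_k(x)=u(T_kx)-u(D_kx),\qquad
J_{ij}(x)=F(x_j)I_j(T_ix)+(1-F(x_j))I_j(D_ix).
\]
Both lie in $[0,1]$. The first is the influence of an observation by $k$.
The second is the influence of the action of $i$ in a meeting with $j$. The
expected value of $u$ after such a meeting is affine in each of the two
trust probabilities. If these are changed from $F(x_i),F(x_j)$ to
$F(x_i)+\epsilon_i,F(x_j)+\epsilon_j$, it changes by
\begin{equation}\label{eq:bilinear}
\epsilon_iJ_{ij}(x)+\epsilon_jJ_{ji}(x)
+\epsilon_i\epsilon_j\big[I_j(T_ix)-I_j(D_ix)\big].
\end{equation}
The largest influence of an action toward a partner who has yet to be drawn
is
\[
S=\sup_{i,x}\sum_j\mu_{ij}J_{ij}(x)\le1 .
\]

A \emph{history} is a sequence of pairs and actions, and $\PP_x$ is its law
when the initial state is $x$. A history determines trajectories $x(t)$ and
$y(t)$ from any two initial states $x$ and $y$. After $n$ meetings of agent
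$k$, her two beliefs differ by $\bar\alpha^n(y_k-x_k)$. Every agent almost
surely plays infinitely often, so $\cT$ is the same event for both
trajectories.

Number the meetings of $k$ by $n=0,1,\dots$. If meeting $n$ takes place in
round $t$ with partner $j$, let $A_{k,n}$ be her action and put
\[
s_{k,n}=x_k(t),\qquad J_{k,n}=J_{kj}(x(t)),\qquad
\epsilon_{k,n}=F\big(s_{k,n}+\bar\alpha^n(y_k-x_k)\big)-F(s_{k,n}).
\]
For an interval $B\subseteq[0,1]$, let $\Q$ be the law of the history when
each agent $k$ trusts with probability
$F(s_{k,n})+\epsilon_{k,n}\ind\{s_{k,n}\in B\}$. Thus $B=\emptyset$ gives
$\PP_x$, and $B=[0,1]$ gives $\PP_y$. We read $0/0$ as $0$.

\begin{lemma}[Changing initial beliefs]\label{lem:change}
Suppose that
$\sum_{k,n}\ind\{s_{k,n}\in B\}\,\epsilon_{k,n}^2/v(s_{k,n})\le\sigma<\infty$
along every history.
\begin{enumerate}
\item[(a)] The law $\Q$ has a density $\ell$ with respect to $\PP_x$, and
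$\E_x(\ell-1)^2\le e^\sigma-1$.
\item[(b)] If $x$ and $y$ differ only in coordinate $k$, then
\[
|u(y)-\Q(\cT)|\le S\sup_{\text{histories}}\
\sum_n\ind\{s_{k,n}\notin B\}\,|\epsilon_{k,n}|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The likelihood ratio up to round $t$ is the product, over the actions taken
so far, of the factors
\begin{equation}\label{eq:factor}
1+\ind\{s_{k,n}\in B\}\,\epsilon_{k,n}\,
\frac{A_{k,n}-F(s_{k,n})}{v(s_{k,n})}.
\end{equation}
Given the past and the pair, the two factors of a round are independent.
Each has mean one and second moment
$1+\ind\{s_{k,n}\in B\}\epsilon_{k,n}^2/v(s_{k,n})$. The product is
therefore a martingale with second moment at most $e^\sigma$, which
proves~(a).

By (a) and~\eqref{eq:corner}, $u(y(t))\to\ind_\cT$ almost surely under
$\Q$. This process would be a martingale if $k$ always trusted with
probability $F(y_k(t))$. Under $\Q$ her probability is lower by
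$\epsilon_{k,n}$ when $s_{k,n}\notin B$. Given the past and given that $k$
plays, her partner has law $\mu_{k\cdot}$. Let $t_n$ be the round of her
meeting $n$. Summing the expected increments with~\eqref{eq:bilinear} gives
\[
u(y)-\Q(\cT)=\E_\Q\sum_n\ind\{s_{k,n}\notin B\}\,\epsilon_{k,n}
\sum_j\mu_{kj}J_{kj}(y(t_n)).
\]
The series converges absolutely, since $|\epsilon_{k,n}|\le L\bar\alpha^n$.
This proves~(b).
\end{proof}

Taking $B=\emptyset$ and changing one coordinate at a time, we obtain
\begin{equation}\label{eq:lip}
|u(y)-u(x)|\le\frac{LS}{\alpha}|y-x|\le\frac L\alpha|y-x|,
\qquad\text{and so}\qquad I_k(x)\le LS .
\end{equation}

\subsection{No single observation is decisive}

The next lemma combines three facts. The actions of different uncertain
agents are orthogonal sources of noise, so few of them can have a large
influence. An action is shown to a random neighbor, so its influence is an
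average over many agents. An agent who is nearly certain provides little
noise, but by Assumption~\ref{as:stable} she damps what she observes. The
first step is a version of the Chapman--Robbins bound~\cite{CR}, and of the
fact that the squared influences of a monotone Boolean function have a
bounded sum.

\begin{lemma}[Influences are uniformly small]\label{lem:influence}
For all agents $i,j,k$ and all states $x$, both $I_k(x)$ and $J_{ij}(x)$
are at most $C\sqrt{\alpha/d}$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1/2)$ with $2L\delta+\omega(\delta)\le\gamma/2$, and let
$B=[\delta^2,1-\delta^2]$. Fix $x$. For each $k$ we apply
Lemma~\ref{lem:change} with $y=T_kx$ and with $y=D_kx$, marking the two
cases by $+$ and $-$. In both cases
$|\epsilon_{k,n}|\le L\alpha\bar\alpha^n$. Since $v\ge c$ on $B$, we may
take $\sigma=C\alpha$. We obtain laws $\Q_k^\pm$ with densities
$\ell_k^\pm$ such that $\E_x(\ell_k^\pm-1)^2\le C\alpha$.

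The density $\ell_k^+$ contains factors~\eqref{eq:factor} only for the
actions of agent $k$. For $k\ne k'$, the product of the two likelihood
ratios up to round $t$ is thus again a martingale. Both ratios converge in
$L^2$, so $\E_x\ell_k^+\ell_{k'}^+=1$. The variables $\ell_k^+-1$ are
therefore orthogonal, and the same holds for the variables $\ell_k^--1$.
Put
\[
a_k(x)=|\Q_k^+(\cT)-u(x)|+|\Q_k^-(\cT)-u(x)|.
\]
As $\Q_k^\pm(\cT)-u(x)=\E_x[(\ell_k^\pm-1)\ind_\cT]$, Bessel's inequality
gives
\begin{equation}\label{eq:bessel}
\sum_ka_k(x)^2\le C\alpha .
\end{equation}

Let $r^\pm$ be the two suprema in Lemma~\ref{lem:change}(b). We claim that
$r^++r^-\le1-\gamma/2$. Along every history,
$s_{k,n}\ge\bar\alpha^nx_k$ and $1-s_{k,n}\ge\bar\alpha^n(1-x_k)$. The
terms with $\bar\alpha^n<\delta$ contribute at most $L\delta$ to each
supremum.

\textbf{Case 1:} $\delta\le x_k\le1-\delta$. Then $s_{k,n}\notin B$ forces
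$\bar\alpha^n<\delta$, so $r^++r^-\le2L\delta\le1-\gamma/2$.

\textbf{Case 2:} $x_k<\delta$. Observing doubt moves the belief by
$\alpha x_k$, so $r^-\le L\delta$. In $r^+$, the terms with
$s_{k,n}>1-\delta^2$ have $\bar\alpha^n<\delta$. The terms with
$s_{k,n}<\delta^2$ satisfy
\[
0\le\epsilon_{k,n}\le\int_0^{\alpha\bar\alpha^n}F'(s_{k,n}+z)\,dz
\le F(\alpha\bar\alpha^n)+\omega(\delta)\alpha\bar\alpha^n .
\]
Hence $r^++r^-\le\phi(\alpha)+\omega(\delta)+2L\delta\le1-\gamma/2$. The
case $x_k>1-\delta$ is symmetric.

It follows that $I_k(x)\le a_k(x)+(1-\gamma/2)S$ for all $k$ and $x$. We
insert this into the definition of $J_{ij}$. Since
$\sum_j\mu_{ij}^2\le1/d$, the Cauchy--Schwarz inequality
and~\eqref{eq:bessel} give
\[
\sum_j\mu_{ij}J_{ij}(x)
\le\sum_j\mu_{ij}\big[a_j(T_ix)+a_j(D_ix)\big]+(1-\gamma/2)S
\le C\sqrt{\alpha/d}+(1-\gamma/2)S .
\]
Taking the supremum yields $S\le C\sqrt{\alpha/d}$. The lemma now follows
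from~\eqref{eq:lip}.
\end{proof}

\subsection{The payoff draws account for the variance}

A change in $\theta$ acts on the payoff draws and leaves the order of the
meetings alone. We must rule out that this order carries nearly all of the
uncertainty. Two elementary facts are needed.

The first is an identity for the learning rule. For $A\in\{0,1\}$,
\begin{equation}\label{eq:q}
q(\bar\alpha s+\alpha A)=\bar\alpha\,q(s)+\alpha\bar\alpha(A-s)^2 .
\end{equation}
We call $A-s$ the \emph{surprise}. By~\eqref{eq:q}, an agent who has been
surprised stays uncertain for a while.

The second concerns $F$. Let $M=2L/\gamma$. If $s,s'\in[0,1]$ and
$|s'-s|\le Mq(s)$, then
\begin{equation}\label{eq:F}
|F(s')-F(s)|\le Cv(s),\qquad
(F(s')-F(s))^2\le C(s'-s)^2\,v(s)/q(s).
\end{equation}
Since $v\le2Lq$, both bounds follow from
$|F(s')-F(s)|\le C|s'-s|v(s)/q(s)$. To prove the latter, assume by symmetry
that $0<s\le1/2$. If $s\ge1/(2+2M)$, then $v(s)\ge c$ and the Lipschitz
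bound suffices. Otherwise $s'\le(1+M)s\le1/2$. On $(0,1/2]$ we have
$d\log F/d\log s\le2\kappa$ by~\eqref{eq:kappa}. Hence
$|F(s')/F(s)-1|\le|(s'/s)^{2\kappa}-1|\le C|s'-s|/s$, and it remains to
note that $F(s)/s\le Cv(s)/q(s)$.

\begin{lemma}[Variance bound]\label{lem:variance}
For every initial state $x$,
\[
u(x)(1-u(x))\le C\,\E_x\sum_{k,n}v(s_{k,n})J_{k,n}^2 .
\]
\end{lemma}

\begin{proof}
The left side equals $\E_x\sum_t[u(x(t+1))-u(x(t))]^2$. We bound each term
by the influence of the \emph{later} actions of the two agents involved.

Consider a single round. For the moment, let $y$ be the state before it and
$x$ the state after it, and number the meetings from $x$ onward. Sums over
$k$ run over the two participants. If $\zeta_k$ is the surprise of $k$,
then $x_k-y_k=\alpha\zeta_k$. We have $x_k\ge\bar\alpha y_k$ and
$1-x_k\ge\bar\alpha(1-y_k)$, so
\[
|y_k-x_k|\le\min\{x_k,1-x_k\}/\bar\alpha\le Mq(x_k).
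\]
By~\eqref{eq:q}, $q(s_{k,n})\ge\bar\alpha^nq(x_k)$. Thus~\eqref{eq:F}
applies at every later meeting of $k$, and gives
\begin{equation}\label{eq:eps}
|\epsilon_{k,n}|\le Cv(s_{k,n}),\qquad
\epsilon_{k,n}^2\le C\alpha\bar\alpha^n\,\pi_{k,n}\,v(s_{k,n}),
\qquad\text{where }\
\pi_{k,n}=\frac{\alpha\bar\alpha^{n+1}\zeta_k^2}{q(s_{k,n})}.
\end{equation}
By~\eqref{eq:q} again, $\pi_{k,n}\le1$. So Lemma~\ref{lem:change}(a), with
$B=[0,1]$, shows that $\ell=d\PP_y/d\PP_x$ satisfies $\E_x\ell^2\le C$.

Under $\PP_y$, the process $u(x(t))$ starts at $u(x)$ and its limit has
mean $u(y)$. Its expected increments are given by~\eqref{eq:bilinear}. By
the first bound in~\eqref{eq:eps}, the last term of~\eqref{eq:bilinear} is
at most $C|\epsilon_i|J_{ij}$ in absolute value. Therefore
\[
|u(y)-u(x)|\le C\,\E_y\sum_{k,n}|\epsilon_{k,n}|J_{k,n}
=C\,\E_x\Big[\ell\sum_{k,n}|\epsilon_{k,n}|J_{k,n}\Big].
\]
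We apply the Cauchy--Schwarz inequality to the expectation and then to the
sum. Using~\eqref{eq:eps} and $\sum_n\alpha\bar\alpha^n=1$, we find
\begin{equation}\label{eq:oneround}
(u(y)-u(x))^2\le C\,\E_x\sum_{k,n}\pi_{k,n}\,v(s_{k,n})J_{k,n}^2 .
\end{equation}

By the Markov property, the right side is an expectation over the actual
future of the process. We return to the original numbering and
sum~\eqref{eq:oneround} over all rounds. Let $\zeta_{k,l}$ be the surprise
of agent $k$ at her meeting $l$. The term $v(s_{k,n})J_{k,n}^2$ receives
the total weight
\[
\frac1{q(s_{k,n})}\sum_{l<n}\alpha\bar\alpha^{\,n-l}\zeta_{k,l}^2 .
\]
Iterating~\eqref{eq:q} shows that this weight is at most one.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $p(\theta)=p_T(x;\theta)$. Fix $\theta$, and let
$u=p_T(\cdot\,;\theta)$. For $h>0$, let $\Delta_h(z)$ be the expected
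change of $u$ in one round from state $z$ when the parameter is $\theta+h$.
By Lemma~\ref{lem:absorb}, $\Delta_h\ge0$ and
\[
p(\theta+h)-p(\theta)=\E_x^{\theta+h}\sum_t\Delta_h(x(t)).
\]
We discard the terms with $t>t_0$, divide by $h$, and let $h\downarrow0$.
Only finitely many histories are involved, so the limit can be read off
from~\eqref{eq:bilinear}. Then we let $t_0\to\infty$. By~\eqref{eq:kappa},
$\partial_\theta F_\theta(s)=q(s)F_\theta'(s)\ge v(s)/\kappa$. Wherever $p$
is differentiable, we conclude that
\[
p'(\theta)\ge\frac1\kappa\,\E_x\sum_{k,n}v(s_{k,n})J_{k,n}
\ge c\sqrt{\frac d\alpha}\ \E_x\sum_{k,n}v(s_{k,n})J_{k,n}^2
\ge c\sqrt{\frac d\alpha}\ p(\theta)(1-p(\theta)).
\]
The second inequality is Lemma~\ref{lem:influence} and the third is
Lemma~\ref{lem:variance}. The function $\logit p$ is finite and
nondecreasing. Its increment is therefore at least the integral of its
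derivative, which proves the theorem.
\end{proof}

\section{Optimality and the role of population size}\label{sec:optimal}

Theorem~\ref{thm:main} does not involve $N$. In this section we show that
it cannot be improved, even for large populations whose members all start
with the same belief.

\begin{theorem}[The order of the window is exact]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] On every network there is an $s\in(0,1)$ with
$\cW(s\one)\ge c\sqrt{\alpha/N}$. In the fully mixed population, therefore,
\[
c\sqrt{\alpha/N}\le\sup_x\cW(x)\le C\sqrt{\alpha/N}.
\]
\item[(b)] Let $d$ be an integer with $d/\alpha\ge C$. There are an
$s\in(0,1)$ and arbitrarily large networks of effective degree at least $d$
on which $\cW(s\one)\ge c\sqrt{\alpha/d}$. The number of neighbors of an
agent, and the ratio of any two positive rates, are bounded independently
of the size.
\end{enumerate}
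\end{theorem}

Part (b) follows from a stronger statement. We write $u_G$ for the function
$u$ of a network $G$.

\begin{theorem}[A few founders can decide for everyone]\label{thm:founders}
Let $d$ be an integer with $d/\alpha\ge C$, and let $G$ be any network of
effective degree at least $d$. There are a network $H\supset G$ and a rate
$\eta>0$ with the following property. Let $G_n$ consist of $n$ copies of
$H$, where a fixed agent of each copy is tied at rate $\eta$ to a fixed
agent of the next. Then $G_n$ has effective degree at least $d$, and
\[
|u_{G_n}(x)-u_G(x|_G)|\le e^{-cd/\alpha}
\qquad\text{for all $n$, $x$ and $\theta\in\Theta$}.
\]
Here $x|_G$ lists the initial beliefs of the members of $G$ in the first
copy.
\end{theorem}

On directed graphs it is familiar that a root can determine the
outcome~\cite{LHN}, and deterministic majority dynamics admits monopolies
of bounded size~\cite{Berger}. Here every meeting affects both participants
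in the same way, and the chain is periodic. The direction comes from the
nonlinearity of $F$. For $F(s)=s$, the sum $|x(t)|$ is a martingale, so
$u(x)=|x|/N$ on these same networks.

For a function $f$, let $\cL f(x)$ be the sum over all pairs $\{i,j\}$ of
$w_{ij}$ times the expected change of $f$ in a meeting of that pair. We
call $u(\alpha e_i)$ and $1-u(\one-\alpha e_i)$ the two \emph{leverages} of
agent $i$. They are the probabilities that one contrary observation by $i$
overturns a consensus. We shall build a village $H$ whose entry has much
more leverage than its exit.

\subsection{A consensus is hard to overturn}

\begin{lemma}[Leverages are exponentially small]\label{lem:leverage}
On a network of effective degree at least $d$, every leverage is less than
$\rho_0:=Ce^{-cd/\alpha}$.
\end{lemma}

\begin{proof}
Let $\Lambda(x)=\sum_i\phi(x_i)$ and
$R(s)=\phi(\bar\alpha s+\alpha)-\phi(\bar\alpha s)$. We have
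$0\le R\le L$. With $\delta$ as in Lemma~\ref{lem:influence}, the
computation in Case~2 there gives $R(s)\le1-\gamma/2$ for $s\le\delta$.

Since $\phi(s)=F(s)+\phi(\bar\alpha s)$, a meeting of $i$ and $j$ changes
$\Lambda$ by $\xi_{ij}+\xi_{ji}$, where $\xi_{ij}=A_iR(x_j)-F(x_i)$. Here
$|\xi_{ij}|\le L$ and $\E\xi_{ij}^2\le2L^2F(x_i)$. Let
$\lambda=\gamma/(16L^2)$. We use $e^{z+z'}\le(e^{2z}+e^{2z'})/2$, and
$e^z\le1+z+z^2$ for $|z|\le1$, to obtain
\[
\cL e^{\lambda\Lambda}\le\lambda e^{\lambda\Lambda}\sum_iw_iF(x_i)
\Big[\sum_j\mu_{ij}R(x_j)-1+\frac\gamma4\Big].
\]
At least $1/(2\alpha)$ indices $n\ge0$ have $\bar\alpha^n\ge1/2$. So
$\phi(\delta)\ge c_0/\alpha$, with $c_0=\min_\theta F_\theta(\delta/2)/2$.
Put $\Lambda_*=\gamma c_0d/(4L\alpha)$. While $\Lambda\le\Lambda_*$, at
most $\gamma d/(4L)$ beliefs exceed $\delta$, and so
$\sum_j\mu_{ij}R(x_j)\le1-\gamma/4$.

Thus $e^{\lambda\Lambda}$ is a supermartingale until $\Lambda$ exceeds
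$\Lambda_*$. This happens on $\cT$, because
$\Lambda(\one)\ge Nc_0/\alpha>\Lambda_*$. As $\Lambda(\alpha e_i)\le1$, we
get $u(\alpha e_i)\le e^{\lambda(1-\Lambda_*)}$. The other leverage is
symmetric.
\end{proof}

\subsection{Newcomers have less leverage}

\begin{lemma}[Adding one agent]\label{lem:newcomer}
Let $P$ be a set of $d$ agents in a network $H$, whose leverages are at
most $\rho$ for all $\theta\in\Theta$. Form $H'$ by tying a new agent, with
belief $s$, to each member of $P$ at rate $\eta$. As $\eta\to0$, uniformly
in $x$, $s$ and $\theta$,
\[
-u_H(x)\,\rho\,\phi^*(1-s)-o(1)\le u_{H'}(x,s)-u_H(x)
\le(1-u_H(x))\,\rho\,\phi(s)+o(1).
\]
\end{lemma}

\begin{proof}
By compactness it suffices to consider sequences with $\eta\to0$ and
$\theta\to\theta_0$. By~\eqref{eq:lip} we may assume that $u_{H'}$
converges uniformly to a continuous function $f$. Passing to the limit in
$\cL_{H'}u_{H'}=0$ gives $\cL_Hf(\cdot,s)=0$ at $\theta_0$. By
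Lemma~\ref{lem:absorb} and martingale convergence,
\begin{equation}\label{eq:mix}
f(x,s)=u_H(x)f(\one,s)+(1-u_H(x))f(\zero,s).
\end{equation}
The same argument shows that $u_H$ is continuous in $\theta$, uniformly in
$x$. When $x=\zero$, meetings within $H$ change nothing, so
\[
u_{H'}(\zero,s)=(1-F(s))\,u_{H'}(\zero,\bar\alpha s)
+\frac{F(s)}d\sum_{i\in P}u_{H'}(\alpha e_i,\bar\alpha s).
\]
In the limit,~\eqref{eq:mix} turns this into
$f(\zero,s)\le f(\zero,\bar\alpha s)+\rho F(s)$. Since $f(\zero,0)=0$,
iteration gives $f(\zero,s)\le\rho\phi(s)$. Symmetrically,
$1-f(\one,s)\le\rho\phi^*(1-s)$. Inserting both bounds in~\eqref{eq:mix}
proves the lemma.
\end{proof}

Up to errors that can be made as small as we please,
Lemma~\ref{lem:newcomer} has three consequences.
\begin{enumerate}
\item[(i)] The function $u$ changes by at most $L\rho/\alpha$.
\item[(ii)] Each leverage of an old agent is multiplied by a factor in
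$[1-L\rho/\alpha,1]$. (Take $s=0$ and $s=1$.)
\item[(iii)] The leverages of the newcomer are at most $(1-\gamma)\rho$.
(Take $(x,s)=(\zero,\alpha)$ and $(\one,\bar\alpha)$.)
\end{enumerate}

\subsection{The first village decides}

\begin{proof}[Proof of Theorem~\ref{thm:founders}]
\textbf{The village.} Put $\rho_l=(1-\gamma/2)^l\rho_0$ and
\[
\beta=\sum_{l\ge0}\frac{dL\rho_l}{\alpha}
\le C\,\frac d\alpha\,e^{-cd/\alpha}.
\]
For $d/\alpha\ge C$ we have $\beta\le1/4$. Choose an agent of $G$ as the
\emph{entry}. By Lemma~\ref{lem:absorb}, there is an $a>0$ such that both
of her leverages in $G$ are at least $2a$ for all $\theta\in\Theta$.

Let layer $0$ be any $d$ agents of $G$. Layer $l+1$ consists of $d$
newcomers, added one at a time and tied to layer $l$ as in
Lemma~\ref{lem:newcomer}. We stop at a layer $l\ge1$ with
$\rho_l\le\beta a/4$, and choose one of its members as the \emph{exit}.
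There are finitely many additions, so we can choose each new rate so small
that all errors are negligible. By (ii) and (iii), the leverages in layer
$l$ then stay below $\rho_l$. By (i) and (ii), the resulting network $H$
satisfies, for all $\theta\in\Theta$,
\begin{equation}\label{eq:village}
|u_H(x)-u_G(x|_G)|\le2\beta,\qquad
\text{entry leverages}\ge a,\qquad
\text{exit leverages}\le\beta a/4 .
\end{equation}

To form $G_n$, tie the exit of village $k$ to the entry of village $k+1$ at
rate $\eta$. We call this tie link $k$. We take each new rate, including
$\eta$, smaller than all earlier ones. A newcomer starts with $d$ equal
ties, so the condition $w_{ij}\le w_i/d$ is preserved throughout.

\textbf{A test function.} Constants $K$ now depend on $H$, $a$ and $\beta$,
but not on $n$ or $\eta$. Let $x^k$ be the state of village $k$. Put
$u_k=u_H(x^k)$, $m_k=m(x^k)$ and $\Pi_k=\prod_{j<k}(1-u_j)$. Define
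\[
\Phi=\sum_{k=1}^n\beta^{k-1}\Pi_ku_k,\qquad
\cM=\sum_{k=1}^n\beta^{k-1}m_k .
\]
Then $u_1\le\Phi\le u_1+\beta$. As $\Phi$ is affine in each $u_k$, meetings
within villages contribute nothing to $\cL\Phi$. The part of $\Phi$ that is
affected by link $k$ is $\beta^{k-1}\Pi_k\Psi$, where
\[
\Psi=u_k+\beta(1-u_k)\big[u_{k+1}+\beta(1-u_{k+1})z\big]
\]
and $z\in[0,1]$ depends only on later villages.

Consider a meeting on link $k$ when both villages are at a corner. If they
agree, nothing changes. If $(x^k,x^{k+1})=(\one,\zero)$, then $\Psi=1$
cannot increase. If $(x^k,x^{k+1})=(\zero,\one)$, then
by~\eqref{eq:village} $\Psi$ moves from $\beta$ to at most
\[
\beta a/4+\beta\big[1-a(1-\beta)\big]\le\beta-\beta a/2 .
\]
At all four pairs of corners, the expected change of $\Psi$ is thus at most
$-\frac{\beta a}2(1-u_k)u_{k+1}$. By~\eqref{eq:lip}, both sides of this
inequality are Lipschitz in $(x^k,x^{k+1})$, uniformly in $z$. It therefore
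holds at all states once we add $K(m_k+m_{k+1})$. Summing over the links
gives
\begin{equation}\label{eq:Phi}
\cL\Phi\le\eta\Big[-\frac a2(\Phi-u_1)+K_1\cM\Big].
\end{equation}

\textbf{A correction.} We remove the last term by perturbing the test
function, a standard device in averaging~\cite{Kushner}. For an isolated
village, let $g(x)$ be $\E_x\sum_tm(x(t))$ divided by the total meeting
rate. Then $\cL_Hg=-m$, and $0\le g\le Km$ by Lemma~\ref{lem:absorb}. Put
$\Gamma=\sum_k\beta^{k-1}g(x^k)$, so that $0\le\Gamma\le K$.

After a meeting on link $k$, the expected value of $m_k+m_{k+1}$ is at most
$K(m_k+m_{k+1}+u_k+u_{k+1})$. Again this is clear at the four pairs of
corners, and extends by Lipschitz continuity. Since
$u_k\le1-\Pi_{k+1}=\sum_{j\le k}\Pi_ju_j$, we have
$\sum_k\beta^{k-1}u_k\le2\Phi$. As long as $u_1\le1-\beta$,
\eqref{eq:corner} gives $u_1\le\min\{u_1,1-u_1\}/\beta\le K\cM$. In this
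region, therefore,
\begin{equation}\label{eq:Gamma}
\cL\Gamma\le-\cM+\eta K_2\big[\cM+(\Phi-u_1)\big].
\end{equation}

By~\eqref{eq:Phi} and~\eqref{eq:Gamma}, we can choose $\eta$, independently
of $n$, so that $\Phi+2K_1\eta\Gamma$ is a supermartingale until $u_1$
exceeds $1-\beta$. We may also require $2K_1\eta\Gamma\le\beta$. On $\cT$,
$u_1$ does exceed $1-\beta$. Optional stopping gives
$(1-\beta)u_{G_n}(x)\le u_H(x^1)+2\beta$, and hence
$u_{G_n}(x)\le u_H(x^1)+3\beta$.

The symmetric argument, with $\eta$ decreased if necessary, gives
$u_{G_n}(x)\ge u_H(x^1)-3\beta$. With~\eqref{eq:village}, the total error
is at most $5\beta$. This is at most $e^{-cd/\alpha}$ after adjusting $c$
and $C$.
\end{proof}

\subsection{Proof of optimality}

The idea is that a change in payoffs can be offset by a comparable change
in initial beliefs, and that such a change is statistically hard to detect.

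\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $p(\theta,s)=p_T(s\one;\theta)$. In $s$, this function is Lipschitz and
nondecreasing, and it runs from $0$ to $1$. Apply Lemma~\ref{lem:change}(a)
with $B=[0,1]$, $x=s\one$ and $y=(s+h)\one$, where $|h|\le q(s)$. Since
$q(s_{k,n})\ge\bar\alpha^nq(s)$, the bound~\eqref{eq:F} allows us to take
$\sigma=CNh^2/(\alpha q(s))$. We have $|u(y)-u(x)|\le(e^\sigma-1)^{1/2}$.
Letting $h\to0$ gives $\partial_sp\le C\sqrt{N/(\alpha q(s))}$ almost
everywhere, and so
\begin{equation}\label{eq:arcsin}
|p(\theta,s)-p(\theta,s')|
\le C_1\sqrt{N/\alpha}\,\big|\arcsin\sqrt s-\arcsin\sqrt{s'}\big| .
\end{equation}

Divide $\Theta$ into $n=\lceil3\pi C_1\sqrt{N/\alpha}\,\rceil$ equal
intervals, with endpoints $\theta_0<\dots<\theta_n$. Let $s_l$ be the least
solution of $p(\theta_l,s)=1/2$. The sequence $s_l$ is nonincreasing, so
$\arcsin\sqrt{s_l}-\arcsin\sqrt{s_{l+1}}\le\pi/(2n)$ for some $l$. For
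$\theta\in[\theta_l,\theta_{l+1}]$, monotonicity and~\eqref{eq:arcsin} give
\[
\tfrac12\le p(\theta,s_l)\le p(\theta_{l+1},s_l)
\le p(\theta_{l+1},s_{l+1})+\tfrac16=\tfrac23 .
\]
This interval has length at least $c\sqrt{\alpha/N}$. Together with
Theorem~\ref{thm:main}, this proves~(a).

For (b), apply this argument to the fully mixed population $G$ of $d+1$
agents, and take the networks $G_n$ of Theorem~\ref{thm:founders}. When
$d/\alpha\ge C$ the error in that theorem is at most $1/12$. So on every
$G_n$ we have $1/4\le p_T(s_l\one;\theta)\le3/4$ throughout the same
interval.
\end{proof}

\section{Illustration for power functions}\label{sec:illustration}

The simulations in~\cite{MBM} use $F(s)=s^r$. Conjecture~1 there states
that, as $\alpha\to0$, the probability $p_T(x)$ tends to $1$ for $r<1$ and
to $0$ for $r>1$, for all $x\notin\{\zero,\one\}$. These functions do not
satisfy Assumption~\ref{as:stable}. However, they do not cross the
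diagonal, and this allows a comparison with an exactly solvable game.
Exponential test functions were used for a single learner by
Norman~\cite{Norman}, and the formula below has the form of Kimura's
fixation probability~\cite{Kimura}.

\begin{theorem}[Phase transition at $r=1$]\label{thm:power}
Consider any network, any $\alpha\in(0,1)$ and any $r>0$ with $r\ne1$. For
the cdf $E_r(s)=(1-r^s)/(1-r)$,
\[
p_T(x)=\frac{1-r^{|x|/\alpha}}{1-r^{N/\alpha}} .
\]
For the cdf $F(s)=s^r$,
\[
p_T(x)\ge1-r^{|x|/\alpha}\quad\text{if }r<1,\qquad
p_T(x)\le r^{-(N-|x|)/\alpha}\quad\text{if }r>1 .
\]
\end{theorem}

\begin{proof}
A meeting of $i$ and $j$ changes $|x|/\alpha$ by $(A_i-x_i)+(A_j-x_j)$.
Under $E_r$ we have $\E r^{A_i}=r^{x_i}$, and the two actions are
independent. So $r^{|x(t)|/\alpha}$ is a bounded martingale, and the
formula follows from Lemma~\ref{lem:absorb}.

For $r<1$ and $0<s<1$, concavity gives $s^{-r}-1\le r(1/s-1)$. Hence
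\begin{equation}\label{eq:odds}
\frac{E_r(s)}{1-E_r(s)}=\frac{\int_0^sr^z\,dz}{\int_s^1r^z\,dz}
\le\frac{s}{r(1-s)}\le\frac{s^r}{1-s^r},
\end{equation}
that is, $E_r(s)\le s^r$. For $r>1$ both inequalities are reversed. The two
bounds now follow from the formula and from monotonicity in the cdf.
\end{proof}

Letting $\alpha\to0$ proves the conjecture. The same transition occurs for
fixed $\alpha$ as $N\to\infty$, provided that $|x|$ and $N-|x|$ tend to
infinity. The relevant combination is $N|r-1|/\alpha$, which agrees with
the scale found in~\cite{Tanaka} for a nearly linear response.

\begin{remark}
Assumption~\ref{as:stable} cannot simply be dropped from
Theorem~\ref{thm:main}. Take $F(s)=s$, $\Theta=[1,2]$, $\alpha\le1/2$ and
$x=\alpha e_1$. The first inequality in~\eqref{eq:odds} gives
$F_\theta\ge E_{1/e}$, so $p_T\ge1-1/e$. On the other hand, nobody ever
trusts with probability at least
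$\prod_{n\ge0}(1-F_2(\alpha\bar\alpha^n))$, which is bounded below by a
positive absolute constant. Thus $\logit p_T$ is bounded on $\Theta$,
however large $d/\alpha$ is.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We asked when chance decides between trust and doubt. If both conventions
are locally stable, it does so only within a payoff window of width
$O(\sqrt{\alpha/d})$. A long memory narrows this window on every network,
and so does a wide circle of acquaintances. Outside the window, the
payoffs, the network and the initial beliefs determine the outcome with
high probability.

A large population does not by itself have this effect. Two copies of the
chain in Theorem~\ref{thm:lower}(b) reach opposite conventions with
probability at least $3/8$, over a range of payoffs that does not shrink as
the chain grows. Within this model, a difference in trust between two large
societies therefore need not have a structural cause.

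Three questions remain open. First, we bound the width of the window but do
not locate it, and its location may depend on the network and the initial
beliefs. Second, our results do not cover a cdf that crosses the diagonal
and has an unstable convention, such as the one used in the two-agent
illustration of~\cite{MBM}. We expect a narrow window there when the
initial beliefs are bounded away from $0$ and $1$. Third, our villages use
unequal meeting rates. It would be interesting to know whether equal rates
suffice, and whether size alone suppresses chance when all agents occupy
equivalent positions.

\end{document}
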